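# Second derivative SQP methods with convex subproblems: optimal complexity and local convergence

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Gould and Robinson (RAL-TR-2009-002) showed that an SQP method can converge quadratically without solving an indefinite inequality constrained quadratic program (QP): a convex predictor followed by an equality constrained step is enough. Their result is asymptotic and leaves open what this substitution costs. We determine the worst-case cost, up to absolute constants, for all *deterministic* methods that reach the Hessian only through convex subproblems, leftmost eigenvalue problems, trust-region subproblems and Newton systems. These are solved exactly, and the convex subproblems may use any convexifying matrix and any bounded convex constraint set.

On indefinite QPs over polytopes of sufficiently large dimension, no such method improves on gradient projection by more than a constant factor. If the Hessian has norm at most $L$ and the objective has range at most $\Delta$, then $\Theta(L\Delta/\varepsilon^2)$ subproblems are necessary and sufficient to find an $\varepsilon$-KKT point. If the Hessian has norm at most one and a global error bound holds with constant $\kappa\ge1400$, then the count for a small relative objective error $\varepsilon$ is $\Theta(\kappa^2\log(1/\varepsilon))$. The hard problems have polynomial dimension and a unique, nondegenerate KKT point with global quadratic growth. In particular, no method of this kind converges superlinearly at a rate that depends on the conditioning alone.

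**Keywords:** Sequential quadratic programming, indefinite quadratic programming, convexification, oracle complexity, error bounds

**AMS classification:** 65K05, 68Q17, 90C20, 90C26, 90C55, 90C60.

## 1. Introduction

In [6, 7], Gould and Robinson proposed a sequential quadratic programming (SQP) method that uses exact second derivatives. The classical step for such a method solves the problem

$$(\text{QP})\qquad \underset{x\in\mathbb R^n}{\text{minimize}}\ \ q(x)=g^Tx+\tfrac12x^THx\quad\text{subject to}\quad x\in X,$$

where $H$ is the Hessian of the Lagrangian and the polytope $X$ is defined by the linearized constraints and a trust region. Because $H$ is usually indefinite, their SEQP variant replaces (QP) by a convex "predictor" QP and an equality constrained trust-region subproblem. Related methods predict the active set by a linear or convex program [2, 11], or add a matrix to $H$ that makes the subproblem convex [5].

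By [7, Theorem 4.1], nothing is lost near a nondegenerate solution, in a neighborhood that depends on the problem. We ask how many tractable subproblems are needed to do the work of *one* problem (QP), when the predictor, the working set and the convexification may be chosen in any way. For deterministic methods that use $H$ only through the subproblems of Section 1.2, we prove two results.

- Finding an $\varepsilon$-KKT point requires $k=\Omega(L\Delta/\varepsilon^2)$ subproblems, in dimension $O(k^4)$. Here $\|H\|\le L$, and $\Delta$ bounds the range of $q$ on $X$.
- Suppose that $\|H\|\le1$ and that a global error bound holds with constant $\kappa\ge1400$. Reaching a small relative objective error $\varepsilon$ then requires $k=\Omega(\kappa^2\log(1/\varepsilon))$ subproblems, in dimension $O(k^4/\varepsilon)$.

Gradient projection attains both bounds with one product by $H$ per iteration. On the same problems, an SQP method that finds any KKT point of the indefinite subproblem is finished after one iteration.

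The use of an adversary that defines the problem while the method runs is due to Nemirovski and Yudin [12]. Chains that can be uncovered only one link at a time come from [12, 13, 3]. In particular, [3] proves the bound $\Omega(L\Delta/\varepsilon^2)$ for gradient methods on nonquadratic functions. The preprint [17] shows that the exponent 2 persists under higher-order smoothness for constrained problems with exact projections. Lower bounds on the linear rate of gradient methods for nonconvex unconstrained problems appear in [8, 16], and lower bounds against proximal oracles for convex sums appear in [15].

For problem (QP) itself, finding a KKT point to exponentially small tolerance is CLS-complete [4], which does not determine the cost for well-conditioned problems. There are also negative results for particular algorithms. These include an exponential bound for the active-set method [1] and the loss of superlinear convergence of a primal-dual active-set strategy under mesh refinement [14].

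We know of no earlier lower bound that lets the method solve an arbitrary convex program involving $H$. One such call solves any convex instance of (QP), and its answer can depend on every link of a chain. We overcome this with two devices. The first places negative curvature in directions that hardly affect $q$ on $X$, but that force every convex subproblem to be strongly convex along the unexplored part of the chain. The second extends the chain by a congruence transformation, which preserves exact information about eigenvalues.

The paper is organized as follows. Section 2 describes the operations from which the hard Hessian is built. Section 3 uses them to answer each kind of subproblem. Section 4 analyzes the resulting quadratic program and ends with the two lower bounds, and Section 5 discusses their limitations. We first fix notation and the class of methods.

### 1.1. Notation and definitions

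The norm $\|\cdot\|$ is the Euclidean or spectral norm, $e$ is the vector of ones, and $e_j$ is the $j$th coordinate vector. The projection onto $X$ is $\Pi_X$. Let $Z$ be a subspace with orthogonal projector $\Pi$. The *compression* of a symmetric matrix $C$ to $Z$ is $\Pi C\Pi$, regarded as an operator on $Z$. Its pseudo-inverse is extended by zero on $Z^\perp$.

**Definition 1.1. (Criticality measure)** *For $x\in X$ and $L>0$, let*
$$\chi_L(x)=L\,\|x-\Pi_X(x-\nabla q(x)/L)\|,\qquad \chi=\chi_1 .$$
*We call $x$ an $\varepsilon$-KKT point if $\chi_L(x)\le\varepsilon$.*

The measure $\chi_L$ vanishes exactly at the KKT points of (QP).

**Definition 1.2. (Problem classes)** *Problem* (QP) *belongs to $\mathcal G(L,\Delta)$ if $\|H\|\le L$ and $\max_Xq-\min_Xq\le\Delta$. It belongs to $\mathcal E(\kappa)$ if $\|H\|\le1$ and there is a point $x^*$ such that*
$$\|x-x^*\|\le\kappa\,\chi(x)\quad\text{for all }x\in X. \tag{1.1}$$

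Under (1.1), $x^*$ is the only KKT point and is therefore the global minimizer.

### 1.2. Overview of the subproblems

A method is given $X$, $g$ and the parameters of the class, and it learns about $H$ through *queries*. Every query specifies a subspace $Z$ and a symmetric matrix $B$, and is of one of three kinds.

**(C) Convex query.** The method also supplies a closed proper convex function $\psi$ whose domain is bounded and lies in a translate of $Z$. If $H+B$ is not positive semidefinite on $Z$, the answer says so. Otherwise the answer is a global minimizer of
$$\tfrac12x^T(H+B)x+\psi(x). \tag{1.2}$$

**(E) Eigenvalue query.** Here $Z\ne\{0\}$, and the method supplies a symmetric $M$ that is positive definite on $Z$. The answer is the least $\lambda$ for which $H+B+\lambda M$ is positive semidefinite on $Z$, together with a nonzero $z\in Z$ such that $(H+B+\lambda M)z\perp Z$.

**(N) Newton query.** The method supplies a vector $r$. The answer is either a vector $x\in Z$ with $(H+B)x-r\perp Z$, or a nonzero $z\in Z$ with $(H+B)z\perp Z$. The system may be indefinite. If it is nonsingular, only the first outcome is possible.

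Every returned vector comes with its product with $H$. If several answers are valid, any of them may be returned.

**Definition 1.3. (Method)** *A $k$-query method makes at most $k$ queries and then outputs a point $\hat x\in X$. Each query, and the output, is an arbitrary deterministic function of the given data and the previous answers.*

All computation that does not involve $H$ is free. A product $Hx$ is the convex query in which $\psi$ is the indicator of $\{x\}$. The function $\psi$ can also contain linear terms, inequality constraints, trust regions, barriers and $\ell_1$-penalties.

A trust-region subproblem
$$\underset{s\in Z}{\text{minimize}}\ \ r^Ts+\tfrac12s^T(H+B)s\quad\text{subject to}\quad s^TMs\le R^2$$
is solved globally by two queries, using a known reformulation [9]. First obtain $(\lambda,z)$ from (E). If $\lambda\le0$, the subproblem is a convex query. Otherwise add $\frac\lambda2(s^TMs-R^2)$ to the objective, which gives a convex underestimate that is exact on the boundary, and minimize it by (C). If the minimizer is interior, the underestimate is constant along $z$ from that point, so we may move along $z$ to the boundary.

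It follows that each iteration of the SEQP method of [7], applied to (QP), uses a bounded number of queries when its predictor matrix comes from the BFGS update or from the curvature along the previous step. The same holds for proximal-point steps, for steps convexified by a shift, and for Newton steps of interior-point or semismooth type. Rules that inspect entries throughout $H$, such as modified Cholesky factorization or the banded rule [7, (2.2)], are not covered. Since $n$ products reveal $H$, any lower bound needs the dimension to be large.

The following classical result (see [10, 13]) is our benchmark. We include the proof to make the constants explicit.

**Theorem 1.1.** *Let $x_0\in X$ and $x_{i+1}=\Pi_X(x_i-\nabla q(x_i)/L)$, which costs one query per iteration.*

(i) *On $\mathcal G(L,\Delta)$, one of $x_0,\dots,x_{k-1}$ is an $\varepsilon$-KKT point if $k\ge 2L\Delta/\varepsilon^2$.*

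(ii) *On $\mathcal E(\kappa)$, with $L=1$,*
$$q(x_k)-q(x^*)\le\Big(1-\frac1{1+2\kappa^2}\Big)^k\big(q(x_0)-q(x^*)\big).$$

**Proof.** Let $x^+$ be the successor of $x$. The projection satisfies
$$\nabla q(x)^T(x^+-y)\le L(x-x^+)^T(x^+-y)\quad\text{for all }y\in X. \tag{1.3}$$
Taking $y=x$ gives $q(x)-q(x^+)\ge\chi_L(x)^2/(2L)$, and summation proves (i). Taking $y=x^*$ and $L=1$, and expanding $q$ about $x$, gives
$$q(x^+)-q(x^*)\le(x-x^+)^T(x^+-x^*)+\tfrac12\|x^+-x\|^2+\tfrac12\|x-x^*\|^2\le\|x-x^*\|^2.$$
The right-hand side is at most $\kappa^2\chi(x)^2\le2\kappa^2(q(x)-q(x^+))$, which proves (ii). □

## 2. Defining H

Fix integers $k\ge1$ and $N\ge2k+1$ and a number $\omega\in[\frac12,1]$. Put $\alpha_t=\omega^t$ and
$$a=\frac1{50},\qquad m=\Big\lceil\frac{3000\,k(N+1)}{\alpha_N}\Big\rceil,\qquad D=1+N+k(2m+7),\qquad b=10^4D. \tag{2.1}$$
We divide $n=(N+1)b$ variables into blocks $x^{(0)},\dots,x^{(N)}$ of size $b$, and choose an index $j_0$ in block 0. The data given to the method are
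$$X=\{x\ge0:\ e^Tx^{(t)}=\alpha_t\ \text{ for }0\le t\le N\},\qquad g=-a\,e_{j_0}. \tag{2.2}$$

The solution will put all the mass of block $t$ on a single index $j_t$, and the Hessian will link $j_{t-1}$ to $j_t$. Two kinds of vectors are used.

**Definition 2.1.** *A* site vector *for block $t$ is a unit vector $v$ supported on that block such that $\|v-e_j\|\le\frac1{50}$ for some $j$, called its index. A* flat vector *is a unit vector $u$ with $\|u\|_\infty^2\le1/m$.*

**Lemma 2.1.**

(i) *Every subspace of dimension at least $m$ contains a flat vector.*

(ii) *For each block, a subspace of codimension at most $D$ contains site vectors with at least three different indices.*

**Proof.** For part (i), let $y$ be a vertex of the intersection of the subspace with $[-1,1]^n$. At least $m$ entries of $y$ have modulus one, so $y/\|y\|$ is flat.

For part (ii), let $Q$ be the orthogonal projector onto those vectors of the subspace that are supported on the block. The numbers $\ell_j=1-\|Qe_j\|^2$, for $j$ in the block, sum to at most $D$. Hence at least $b/2$ of them are at most $2D/b$. For each such $j$, the vector $v=Qe_j/\|Qe_j\|$ satisfies
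$$\|v-e_j\|^2=2-2\sqrt{1-\ell_j}\le2\ell_j\le 4D/b=50^{-2}.\qquad\square$$

The construction maintains a *state*. It consists of a symmetric matrix $H$, a counter $t$, a vector $f=f_t$ at which the chain can be extended, and a subspace $U$ of unused directions.

**Algorithm 2.1.** Operations that build $H$.

Start with $H=0$, $t=0$, $f_0=v_0=e_{j_0}$ and $U=v_0^\perp$. Then apply the following operations in any order.

- **Restriction.** Replace $U$ by a subspace of $U$. To *remove* a vector $y$ means to replace $U$ by $U\cap y^\perp$.
- **Flat term.** Choose a flat vector $u\in U$ and $|\sigma|\le1$. Add $\sigma uu^T$ to $H$ and remove $u$.
- **Link.** Increase $t$ by one. Choose a site vector $v_t\in U$ for block $t$, with index $j_t$, and numbers $|\gamma_t|\le1$ and $|\delta_t|\le2a$. Add
$$E_t=-a\,(f_{t-1}v_t^T+v_tf_{t-1}^T)+a^2\gamma_t\,f_{t-1}f_{t-1}^T \tag{2.3}$$
to $H$, set $f_t=v_t-\delta_tf_{t-1}$, and remove $v_t$.

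All site vectors and flat vectors that are used are mutually orthogonal, and $f\perp U$ at every state. We write
$$U^+=\operatorname{span}(f)\oplus U,$$
and let $P$ and $P^+$ be the orthogonal projectors onto $U$ and $U^+$. The next result limits the effect of all future operations.

**Lemma 2.2.** *At every state, $1\le\|f\|\le2$. If $H'$ is the matrix at any later state, then $E=H'-H$ satisfies*
$$E=P^+EP^+\quad\text{and}\quad\|E\|\le1. \tag{2.4}$$
*In particular, $\|H\|\le1$ at every state.*

**Proof.** Each operation adds a symmetric matrix whose range lies in the current $U^+$, and it replaces $U^+$ by a subspace. This proves the first part of (2.4).

Let $V$ and $F$ have columns $v_t$ and $f_t$. Then $F(I+S)=V$, where $S$ has the numbers $\delta_t$ on its superdiagonal and zeros elsewhere. Thus $\|F\|\le(1-2a)^{-1}\le2$. Moreover $\|f_t\|\ge1$, because $v_t\perp f_{t-1}$.

Any sum of distinct links therefore has norm at most $2a\|F\|+a^2\|F\|^2<1$, and its range lies in the span of the site vectors. The flat terms act on mutually orthogonal directions that are orthogonal to this span. Hence $\|E\|\le1$. □

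## 3. Answering the queries

We call an answer *settled* if it is valid, together with the accompanying product, for the current matrix and for all later ones. By (2.4), the product $Hy$ never changes once $y\perp U^+$.

We show that every query can be settled by a bounded number of links. Throughout, we assume that the codimension of $U$ stays at most $D$ and that $t$ stays at most $N$, so that the required site vectors exist. This is verified in Theorem 3.1.

The first lemma shows that a suitably chosen link acts as a congruence transformation.

**Lemma 3.1.** *Let $C$ be symmetric, let $A$ be the compression of $H+C$ to $Z$, and let $G$ be the pseudo-inverse of $A$. Let $v\in U$ be a site vector for the next block such that*
$$v\perp\operatorname{null}(A),\qquad v\perp Gf,\qquad |v^TGv|\le1.$$
*Perform the link with $v$, $\gamma=v^TGv$ and $\delta=a\gamma$, and let $A'$ and $f'$ be the new values of $A$ and $f$. Then the map $Ty=y-a(f^Ty)Gv$ is invertible on $Z$, and for all $y,\bar y\in Z$,*
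$$\bar y^TA'y=(T\bar y)^TA(Ty)\quad\text{and}\quad f'^Ty=v^TTy. \tag{3.1}$$

**Proof.** Put $w=Gv\in Z$. Since $f^Tw=0$, the inverse of $T$ is $y\mapsto y+a(f^Ty)w$. Since $v\perp\operatorname{null}(A)$, we have $y^TAw=v^Ty$ for all $y\in Z$, and in particular $w^TAw=\gamma$. Therefore
$$(T\bar y)^TA(Ty)=\bar y^TAy-a(f^Ty)(v^T\bar y)-a(f^T\bar y)(v^Ty)+a^2\gamma(f^T\bar y)(f^Ty),$$
which equals $\bar y^TA'y$ by (2.3). Finally, $v^TTy=v^Ty-a\gamma f^Ty=f'^Ty$. □

### 3.1. Eigenvalue queries

The next result is the central step. It shows that even the least convexifying shift can be forced to leave curvature at least one in every direction in which $H$ may still change.

**Lemma 3.2.** *An eigenvalue query can be settled with one link and at most one flat term, while the codimension of $U$ increases by at most $m+4$. At the resulting state, the returned number $\lambda^*$ satisfies*
$$y^T(H+B+\lambda^*M)y\ge\|P^+y\|^2\quad\text{for all }y\in Z. \tag{3.2}$$

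**Proof.** Let $A(\lambda)$ and $K(\lambda)$ be the compressions to $Z$ of $H+B+\lambda M$ and of $H+B+\lambda M-P$. We proceed in three steps.

*Step 1.* We arrange that $K(\lambda^*)$ has at most $m$ negative eigenvalues, where $\lambda^*$ is the least $\lambda$ for which $A(\lambda)$ is positive semidefinite. If $\dim Z\le m$, there is nothing to do.

Otherwise, the $(m+1)$st smallest eigenvalue of $K(\lambda)$ increases continuously from $-\infty$ to $\infty$, and so vanishes at some $\lambda_0$. Let $W\subseteq Z$ be spanned by eigenvectors for the $m+1$ smallest eigenvalues of $K(\lambda_0)$. Then
$$y^TA(\lambda_0)y\le\|Py\|^2\quad\text{for all }y\in W.$$
If $Py=0$ for some nonzero $y\in W$, we leave the state unchanged. If not, $PW$ has dimension $m+1$, and Lemma 2.1 gives $y\in W$ such that $u=Py$ is flat. We then add the flat term $-uu^T$, which lowers $y^TA(\lambda_0)y$ by $(u^Ty)^2=\|Py\|^2$.

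In either case we now have $y^TA(\lambda_0)y\le0$ for a nonzero $y$, so $\lambda^*\ge\lambda_0$ for the current matrix. The flat term subtracts $uu^T$ from both $H$ and $P$, and so leaves $K(\lambda)$ unchanged. Hence $K(\lambda^*)$ has at most $m$ negative eigenvalues. We now fix this $\lambda^*$ and write $A=A(\lambda^*)$, which is positive semidefinite and singular.

*Step 2.* The positive semidefinite forms $y^TAy$ and $\|Py\|^2$ on $Z$ are both diagonal in some basis $\{y_i\}$. By Sylvester's law of inertia, at most $m$ basis vectors satisfy $y_i^TAy_i<\|Py_i\|^2$. Remove these vectors, and let $\bar P$ be the projector onto the new $U$.

Given $y\in Z$, let $\bar y$ be obtained by deleting its components along the removed basis vectors. Then
$$\|\bar Py\|^2=\|\bar P\bar y\|^2\le\|P\bar y\|^2\le\bar y^TA\bar y\le y^TAy.$$
Let $G$ be the pseudo-inverse of $A$, and also remove $Gf$. With $P$ again denoting the current projector, we have
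$$y^TAy\ge\|Py\|^2\quad\text{for all }y\in Z. \tag{3.3}$$

*Step 3.* Choose a site vector $v\in U$ for the next block. By (3.3), $v\perp\operatorname{null}(A)$. Applying (3.3) to $y=Gv$ shows that $\gamma=v^TGv$ satisfies $\gamma\ge\gamma^2$, so $0\le\gamma\le1$. We may therefore perform the link of Lemma 3.1. We then remove $Gv$, and let $P'$ be the projector onto the resulting $U$.

Since $P'v=0$ and $P'Ty=P'y$, equations (3.1) and (3.3) give
$$y^TA'y\ge\|PTy\|^2\ge(v^TTy)^2+\|P'Ty\|^2=(f'^Ty)^2+\|P'y\|^2 .$$
As $\|f'\|\ge1$, this proves (3.2).

The operator $A'$ is congruent to $A$, so it has a null vector $z\ne0$, and $P^+z=0$ by (3.2). We return $(\lambda^*,z)$. By (2.4) and (3.2), every later change keeps $H+B+\lambda^*M$ positive semidefinite on $Z$ and leaves $Hz$ unchanged. Since $z^TMz>0$, no smaller $\lambda$ becomes admissible, and the answer is settled. We removed at most $m$ basis vectors, together with $u$, $Gf$, $v$ and $Gv$. □

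### 3.2. Convex queries

The minimizer of (1.2) can depend on a new link in an arbitrary nonlinear way. However, (3.2) forces its component at the new site to be small compared with its component along $f$. This is enough to keep the chain extendable.

**Lemma 3.3.** *A convex query can be settled with at most two links and one flat term, while the codimension of $U$ increases by at most $m+7$.*

**Proof.** If $Z\neq\{0\}$, first settle the eigenvalue query with the same $B$ and $Z$ and with $M=I$. If $\lambda^*>0$, we report that $H+B$ is not positive semidefinite on $Z$, and this answer is settled. Otherwise, and trivially when $Z=\{0\}$,
$$y^T(H+B)y\ge\|P^+y\|^2\quad\text{for all }y\in Z. \tag{3.4}$$
By Lemma 2.2, problem (1.2) is then convex for every later matrix. It always has a minimizer, because $\psi$ is closed and has bounded domain. A point $x$ is a minimizer if and only if
$$\big((H+B)x\big)^T(y-x)+\psi(y)-\psi(x)\ge0\quad\text{for all }y. \tag{3.5}$$

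Let $\bar x$ be a minimizer for the current $H$, and remove $\bar x$. Choose a site vector $v\in U$ for the next block, put $E=-a(fv^T+vf^T)$, and let $x$ be a minimizer for $H+E$. Write
$$d=x-\bar x\in Z,\qquad \xi=v^Tx=v^Td .$$
Adding the conditions (3.5) for the two minimizers gives $d^T(H+B)d\le-d^TEx$. The vectors $f$ and $v$ are orthogonal and lie in the space $U^+$ of (3.4), and $\|f\|\le2$. Hence
$$\tfrac14(f^Td)^2+\xi^2\le a\,\xi\,(f^Td+f^Tx)\le\tfrac14(f^Td)^2+a^2\xi^2+a|\xi|\,|f^Tx| .$$
It follows that $|\xi|\le2a|f^Tx|$.

We may thus perform the link with $v$, $\gamma=0$ and $\delta=\xi/f^Tx$, taking $\delta=0$ if $f^Tx=0$. This adds $E$ to $H$, and the new vector $v-\delta f$ is orthogonal to $x$. After removing $x$, we have $x\perp U^+$. The product $Hx$ and condition (3.5) are then unaffected by later operations, so the answer $x$ is settled. The additional vectors removed are $\bar x$, $v$ and $x$. □

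### 3.3. Newton queries

**Lemma 3.4.** *A Newton query can be settled with at most one link and one flat term, while the codimension of $U$ increases by at most $2m+3$.*

**Proof.** Let $A$ be the compression of $H+B$ to $Z$, with pseudo-inverse $G$. It suffices to reach a state at which some valid answer is orthogonal to $f$, since removing that vector then settles it. If $\operatorname{null}(A)$ has dimension at least two, it contains such an answer.

Otherwise, remove $Gf$, $Gr$ and, if $A$ is singular, a nonzero null vector of $A$. We consider two cases for the compression of $G$ to $U$.

First suppose that it has $m$ eigenvalues greater than $1$, or $m$ eigenvalues less than $-1$. The span of the corresponding eigenvectors contains a flat vector $u$, and $|u^TGu|>1$. Add the flat term with $\sigma=-1/u^TGu$, and put $z=Gu\neq0$. For all $y\in Z$,
$$y^TAz+\sigma(u^Ty)(u^Tz)=(u^Ty)(1+\sigma u^TGu)=0.$$
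Thus $z$ is a valid answer for the new matrix, and $f^Tz=(Gf)^Tu=0$.

In the remaining case, remove the at most $2m-2$ eigenvectors whose eigenvalues exceed one in modulus. Every site vector $v\in U$ for the next block now satisfies the assumptions of Lemma 3.1, and we perform that link. Let $\bar x$ be a nonzero null vector of $A$ if $A$ is singular, and let $\bar x=Gr$ otherwise. Put $x=T^{-1}\bar x$.

By (3.1), $f'^Tx=v^T\bar x=0$, and $y^TA'x=(Ty)^TA\bar x$ for all $y\in Z$. In the singular case this is zero. In the nonsingular case it equals $(Ty)^Tr=y^Tr$, because $v^TGr=0$. So $x$ is a valid answer in both cases. □

Combining the three lemmas gives the following result.

**Theorem 3.1.** *Let a $k$-query method be given the data (2.2). There is a sequence of operations of Algorithm 2.1, with $N$ links and at most $k$ flat terms, and there are valid answers for the final matrix $H$, such that the output $\hat x$ satisfies*
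$$\hat x_{j_t}<\alpha_t/2\quad\text{for all }t\text{ with }2k<t\le N. \tag{3.6}$$

**Proof.** Settle each query in turn by Lemmas 3.2–3.4. This uses at most $2k$ links and $k$ flat terms, and it determines $\hat x$. Then add links with $\gamma_t=\delta_t=0$ until $t=N$.

The codimension of $U$ never exceeds $1+k(2m+7)+N=D$, so Lemma 2.1 applies whenever a site vector is needed. In each block, at most two entries of $\hat x$ are as large as $\alpha_t/2$, and three indices are available. We can therefore choose the final links to satisfy (3.6). All answers remain valid because they were settled. □

## 4. Lower bounds

Let $H$ be the matrix from Theorem 3.1. Define $x^*\in X$ by $x^*_{j_t}=\alpha_t$ for all $t$, and put
$$\beta=\frac1{200},\qquad \zeta_t(x)=\alpha_t-x_{j_t},\qquad \Sigma=\sum_{t=0}^N\alpha_t^2 .$$
For $x\in X$ we have
$$\zeta_t(x)\le\|x^{(t)}-x^{*(t)}\|\le\sqrt2\,\zeta_t(x)\le\sqrt2\,\alpha_t. \tag{4.1}$$

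### 4.1. The optimal active set

We say that block $t$ is *driven* at $x$ if $t=0$ or $x_{j_{t-1}}\ge\alpha_{t-1}/2$. The next result shows that the gradient in a driven block always favors the index $j_t$, whatever choices were forced in Section 3.

**Lemma 4.1.** *If block $t$ is driven at $x\in X$, then for every index $j\ne j_t$ of that block,*
$$[\nabla q(x)]_j-[\nabla q(x)]_{j_t}\ge\beta\alpha_t. \tag{4.2}$$
*Consequently, for all $y\in X$,*
$$[\nabla q(x)]^{(t)T}\big(y^{(t)}-x^{*(t)}\big)\ge\beta\alpha_t\,\zeta_t(y). \tag{4.3}$$

**Proof.** Put $s_l=v_l^Tx$ and $\varphi_l=f_l^Tx$ for $0\le l\le N$, and put $\varphi_{-1}=1$. Since $\|x^{(l)}\|\le\alpha_l$,
$$|s_l|\le\alpha_l\quad\text{and}\quad s_l\ge x_{j_l}-0.02\,\alpha_l. \tag{4.4}$$
We have $\varphi_0=s_0$, $\varphi_l=s_l-\delta_l\varphi_{l-1}$, $|\delta_l|\le0.04$ and $\alpha_{l-1}\le2\alpha_l$. Induction gives
$$|\varphi_l|\le1.1\,\alpha_l\quad\text{and}\quad|\varphi_l-s_l|\le0.088\,\alpha_l. \tag{4.5}$$

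We may write $f_l=\sum_{i\le l}c_{li}v_i$, with $c_{ll}=1$ and $|c_{li}|\le0.04^{\,l-i}$. By (2.2) and (2.3),
$$\nabla q(x)=-a\sum_{i=0}^Np_iv_i+h,\qquad p_i=\varphi_{i-1}+\sum_{l=i}^{N-1}c_{li}\,(s_{l+1}-a\gamma_{l+1}\varphi_l),$$
where $h$ is the contribution of the flat terms. There are at most $k$ of these, and their entries are at most $1/m$ in modulus. By (2.1),
$$\|h\|_\infty\le k\|x\|_1/m\le k(N+1)/m\le\alpha_N/3000 .$$

Now let block $t$ be driven. If $t\ge1$, then (4.4) and (4.5) give $\varphi_{t-1}\ge0.392\,\alpha_{t-1}$. Thus $\varphi_{t-1}\ge0.392\,\alpha_t$ in all cases. In the sum defining $p_t$, the term with $l=t$ is at least $-0.042\,\alpha_t$. The moduli of the other terms add up to at most
$$1.022\,\alpha_t\sum_{i\ge1}0.04^{\,i}\le0.043\,\alpha_t .$$
Hence $p_t\ge0.3\,\alpha_t$.

The only site vector supported on block $t$ is $v_t$, and $[v_t]_{j_t}-[v_t]_j\ge0.96$. The left-hand side of (4.2) is therefore at least
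$$0.288\,a\,\alpha_t-\alpha_N/1500\ge\beta\alpha_t .$$
To obtain (4.3), multiply (4.2) by $y_j$ and sum over $j\ne j_t$. □

### 4.2. Growth and error bounds

**Lemma 4.2.** *The problem defined by (2.2) and $H$ has the following properties.*

(i) $\max_Xq-\min_Xq\le2\Sigma$.

(ii) *For all $x\in X$,*
$$q(x)-q(x^*)\ge\beta\sum_{t=0}^N\alpha_t\zeta_t(x)\ge\frac\beta2\|x-x^*\|^2.$$

(iii) *If $x\in X$ and $\tau$ is the first block with $x_{j_\tau}<\alpha_\tau/2$, then $\chi(x)\ge\beta\alpha_\tau/4$.*

(iv) *The point $x^*$ is the only KKT point. The linear independence constraint qualification, strict complementarity and the second-order sufficient conditions hold there.*

(v) *If $\omega<1$, then (1.1) holds with $\kappa^2=32/(\beta^2(1-\omega^2))$.*

**Proof.** On $X$, the linear term of $q$ varies by at most $a$, and $|x^THx|\le\|x\|^2\le\Sigma$. Since $\Sigma\ge1$, part (i) follows.

For part (ii), move the blocks of $x$ to those of $x^*$ along straight lines, in the order $0,1,\dots,N$. Block $t$ is driven throughout its own move, so by (4.3) this move decreases $q$ by at least $\beta\alpha_t\zeta_t(x)$. The second inequality follows from (4.1).

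For the remaining parts, let $x^+=\Pi_X(x-\nabla q(x))$ and $\chi_t=\|x^{(t)}-x^{+(t)}\|$, so that $\chi(x)^2=\sum_t\chi_t^2$. We claim that
$$\chi_t\ge\frac\beta2\,\|x^{(t)}-x^{*(t)}\|\quad\text{whenever block }t\text{ is driven at }x. \tag{4.6}$$
Since $X$ is a product, (1.3) holds block by block. Together with (4.3) and (4.1), it gives
$$\beta\alpha_t\,\zeta_t(x^+)\le\sqrt2\,\chi_t\,\zeta_t(x^+).$$
If $\zeta_t(x^+)=0$, then $\chi_t=\|x^{(t)}-x^{*(t)}\|$. Otherwise $\chi_t\ge\beta\alpha_t/\sqrt2$, and (4.1) applies. This proves (4.6).

In part (iii), blocks $0,\dots,\tau$ are driven and $\zeta_\tau(x)>\alpha_\tau/2$, so the claim follows from (4.1) and (4.6).

If $\chi(x)=0$, then (4.6) and induction on $t$ show that $x=x^*$. By part (ii), $x^*$ is a KKT point. In each block, the equality constraint and the $b-1$ active bounds have linearly independent gradients. The multipliers of the bounds are the left-hand sides of (4.2), which are positive. The null space of the active gradients is $\{0\}$, so the second-order condition holds. This proves part (iv).

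For part (v), if there is no block $\tau$ as in (iii), then all blocks are driven and $\|x-x^*\|\le2\chi(x)/\beta$. Otherwise, (4.6), (4.1) and part (iii) give
$$\|x-x^*\|^2\le\frac4{\beta^2}\chi(x)^2+\frac{2\omega^2}{1-\omega^2}\,\alpha_\tau^2\le\frac{\chi(x)^2}{\beta^2}\Big(4+\frac{32\,\omega^2}{1-\omega^2}\Big)\le\frac{32\,\chi(x)^2}{\beta^2(1-\omega^2)}.\qquad\square$$

### 4.3. Global complexity

**Theorem 4.1. (Global lower bound)** *Let $L,\Delta,\varepsilon>0$, and let $k$ be an integer with*
$$1\le k\le\frac{L\Delta}{8\cdot10^6\,\varepsilon^2}.$$
*For every deterministic $k$-query method, there are a problem in $\mathcal G(L,\Delta)$ and valid answers to the queries such that $\chi_L(\hat x)>\varepsilon$. The problem has $O(k^4)$ variables and a unique KKT point, and its feasible set is a product of simplices.*

**Proof.** Take $\omega=1$ and $N=2k+1$, so that $n=O(k^4)$ by (2.1). Let $\rho=1000\,\varepsilon/L$, and give the method the problem of minimizing $L\rho^2q(x/\rho)$ over $\rho X$. Its Hessian is $LH$. Queries about $LH$ are rescaled queries about $H$, so Theorem 3.1 applies to the output $\hat x/\rho$.

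By Lemma 2.2, $\|LH\|\le L$. By Lemma 4.2(i), the range of the objective is at most $4(k+1)L\rho^2\le8kL\rho^2\le\Delta$. By (3.6) with $t=N$ and Lemma 4.2(iii), the criticality measure of the scaled problem at $\hat x$ is at least $L\rho\beta/4=1.25\,\varepsilon$. Uniqueness follows from Lemma 4.2(iv). □

### 4.4. Local convergence

Our second result concerns problems that are well conditioned on the whole feasible set.

**Theorem 4.2. (Lower bound on the rate of convergence)** *Let $\kappa\ge1400$, $k\ge1$ and $C=1.2\cdot10^7$. For every deterministic $k$-query method, there are a problem in $\mathcal E(\kappa)$ and valid answers to the queries such that, for every $x_0\in X$,*
$$q(\hat x)-q(x^*)\ge\frac1{1600}\exp\Big(-\frac{Ck}{\kappa^2}\Big)\big(q(x_0)-q(x^*)\big), \tag{4.7}$$
$$\|\hat x-x^*\|^2\ge\frac1{16}\exp\Big(-\frac{Ck}{\kappa^2}\Big)\|x_0-x^*\|^2. \tag{4.8}$$
*The problem has $O(k^4\exp(Ck/\kappa^2))$ variables. Its solution satisfies the linear independence constraint qualification, strict complementarity and the second-order sufficient conditions, and $q(x)-q(x^*)\ge\|x-x^*\|^2/400$ on $X$.*

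**Proof.** Take $N=4k+1$ and $\omega^2=1-32/(\beta\kappa)^2$. Since $\kappa\ge1400$, we have $\omega^2\ge\frac13$, so this choice is admissible. Lemmas 2.2 and 4.2 show that the problem from Theorem 3.1 belongs to $\mathcal E(\kappa)$ and has the stated regularity and growth.

Since $\log(1/\omega^2)\le(1-\omega^2)/\omega^2\le96/(\beta\kappa)^2$ and $2k+1\le3k$, we have
$$\omega^{4k+2}\ge\exp(-Ck/\kappa^2). \tag{4.9}$$
By (2.1), $n=O(k^4/\alpha_N)$, and (4.9) gives the bound on the dimension.

The blocks with $t>2k$ are the second half of the chain, so
$$\sum_{t>2k}\alpha_t^2=\omega^{4k+2}\sum_{t\le2k}\alpha_t^2\ge\tfrac12\,\omega^{4k+2}\,\Sigma .$$
By (3.6), $\zeta_t(\hat x)>\alpha_t/2$ on these blocks. Lemma 4.2(ii) and (4.1) now give
$$q(\hat x)-q(x^*)\ge\frac\beta4\,\omega^{4k+2}\,\Sigma\quad\text{and}\quad\|\hat x-x^*\|^2\ge\frac18\,\omega^{4k+2}\,\Sigma .$$
By Lemma 4.2(i) and (4.1), both $q(x_0)-q(x^*)$ and $\|x_0-x^*\|^2$ are at most $2\Sigma$. Combining these estimates with (4.9) proves (4.7) and (4.8). □

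**Corollary 4.1.** *Let $\kappa\ge1400$ and $0<\varepsilon\le10^{-7}$, and consider deterministic methods on $\mathcal E(\kappa)$ with unrestricted dimension.*

(i) *The number of queries needed in the worst case to reduce $q-q(x^*)$ by the factor $\varepsilon$ is $\Theta(\kappa^2\log(1/\varepsilon))$.*

(ii) *No method guarantees $\|\hat x-x^*\|\le c_k\operatorname{diam}(X)$ after $k$ queries, for all $k$ and all problems in the class, with $c_k^{1/k}\to0$.*

*The lower bounds also apply to the iterations of any deterministic algorithm that uses a bounded number of queries per iteration.*

**Proof.** Inequality (4.7) requires $k\ge C^{-1}\kappa^2\log(1/(1600\varepsilon))$, and for smaller $k$ the hard problem has $O(k^4/\varepsilon)$ variables. Theorem 1.1(ii) gives the matching upper bound. Part (ii) follows from (4.8), since the point of $X$ farthest from $x^*$ is at distance $\operatorname{diam}(X)=\sqrt{2\Sigma}$. □

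The corollary applies to the SEQP method of [7] with the predictor matrices described in Section 1.2. It does not conflict with [7, Theorem 4.1], whose neighborhood of fast convergence depends on the smallest active multiplier and the smallest inactive constraint value. In our problems the latter is $\alpha_N$. The corollary shows that no predictor, convexification or working-set rule within our model yields a superlinear rate that depends only on the error bound and growth constants.

## 5. Conclusions and future work

Methods such as those in [2, 5, 7, 11] replace the indefinite SQP subproblem by convex and equality constrained subproblems. We have determined the worst-case price of doing so for deterministic methods that use the Hessian only through these subproblems. The price is $\Theta(L\Delta/\varepsilon^2)$ subproblems in general and $\Theta(\kappa^2\log(1/\varepsilon))$ under an error bound. These are the counts for gradient projection. A better dimension-independent guarantee must therefore use more information about the problem, such as a margin of strict complementarity or a bound on the number of negative eigenvalues, or it must leave the model.

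Several questions remain. First, the proof uses determinism in an essential way. Apart from small entries, the hard Hessians have a simple sparse structure that random probing might uncover, and we make no claim about randomized methods. Second, Theorem 4.1 gives $\Omega(n^{1/4})$ queries in terms of the dimension, whereas $n$ queries always suffice. The correct exponent is not known, and we have not tried to optimize the constants. Third, the flat terms are harmless because the simplices bound $\|x\|_1$, so problems with only simple bounds need a different construction. Finally, the model excludes semidefinite relaxations and rules that read the entries of $H$, and it would be useful to know whether either gives a provable gain.

## References

[1] E. Bach, Y. Disser, S. Huiberts, and N. Mosis, *An unconditional lower bound for the active-set method in convex quadratic maximization*, preprint, 2025.

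[2] R. H. Byrd, N. I. M. Gould, J. Nocedal, and R. A. Waltz, *An algorithm for nonlinear optimization using linear programming and equality constrained subproblems*, Math. Program., 100 (2004), pp. 27–48.

[3] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, *Lower bounds for finding stationary points I*, Math. Program., 184 (2020), pp. 71–120.

[4] J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani, *The complexity of computing KKT solutions of quadratic programs*, in Proc. 56th ACM Symposium on Theory of Computing, 2024.

[5] P. E. Gill and E. Wong, *Sequential quadratic programming methods*, in Mixed Integer Nonlinear Programming, J. Lee and S. Leyffer, eds., Springer, New York, 2012, pp. 147–224.

[6] N. I. M. Gould and D. P. Robinson, *A second derivative SQP method: global convergence*, SIAM J. Optim., 20 (2010), pp. 2023–2048.

[7] N. I. M. Gould and D. P. Robinson, *A second derivative SQP method: local convergence*, Tech. Rep. RAL-TR-2009-002, Rutherford Appleton Laboratory, 2009.

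[8] C. Guille-Escuret, A. Ibrahim, B. Goujaud, and I. Mitliagkas, *Gradient descent is optimal under lower restricted secant inequality and upper error bound*, in Advances in Neural Information Processing Systems 35, 2022.

[9] N. Ho-Nguyen and F. Kılınç-Karzan, *A second-order cone based approach for solving the trust-region subproblem and its variants*, SIAM J. Optim., 27 (2017), pp. 1485–1512.

[10] Z.-Q. Luo and P. Tseng, *Error bounds and convergence analysis of feasible descent methods: a general approach*, Ann. Oper. Res., 46 (1993), pp. 157–178.

[11] J. L. Morales, J. Nocedal, and Y. Wu, *A sequential quadratic programming algorithm with an additional equality constrained phase*, IMA J. Numer. Anal., 32 (2012), pp. 553–579.

[12] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, Chichester, 1983.

[13] Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

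[14] I. P. A. Papadopoulos and M. Hintermüller, *Mesh-dependent iteration count growth in primal-dual active set strategies*, arXiv:2607.26622, 2026.

[15] B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, in Advances in Neural Information Processing Systems 29, 2016.

[16] P. Yue, C. Fang, and Z. Lin, *On the lower bound of minimizing Polyak–Łojasiewicz functions*, in Proc. 36th Conference on Learning Theory, 2023.

[17] *The $\Omega(\varepsilon^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness*, arXiv:2612.32206, 2026.
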